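# On the number of matrix–vector products needed to identify an ε-optimal active set in quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual gradient method for a quadratic program may stop once the face selected by its multipliers contains a feasible point whose duality gap is at most ε. We call such an active set ε-optimal, and ask how many products with the constraint matrix and its transpose are needed to find one, in exact arithmetic. Consider the projection of the origin onto a polyhedron with m inequalities in n variables, rows of norm at most 1, and a Slater point in the unit ball with margin r. Let r ≤ 1/8, ε ≤ 1/32 and K = 1/(r²ε). When K exceeds both log³m and an absolute constant, we prove that the randomized complexity is Θ(min{m, n, K log(e + m/K)}). The upper bound involves no nondegeneracy assumption, active-set margin or error bound constant. The lower bound applies to every randomized method, even if it only has to name the index set. In particular, the accelerated rate 1/√ε is unattainable for this task on large problems.

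## 1 Introduction

Large quadratic programs (QPs) are often solved by dual gradient methods, whose iterations need only products with the constraint matrix and its transpose. The primal iterates are usually infeasible, so it is common to read an active set from the multipliers and to finish the computation on the corresponding face.

The paper *On feasible solutions with guaranteed suboptimality for QP*, cited below as (FS), gives two such procedures. POASIM waits for an active set that passes the KKT test. ASBSM also accepts an active set whose face contains a point within ε of the dual bound. Its premise is that a nearly correct active set is found sooner than a correct one. We ask how soon such a set can be found by any method.

Existing results address neighbouring questions. The identification bound of Nutini et al. (2019) depends on a nondegeneracy margin. Díaz et al. (2026) remove strict complementarity, but their bounds depend on a radius of active-set stability and a metric subregularity modulus. These quantities can be arbitrarily small in fixed dimension. Accelerated dual methods have rates free of such constants (Nesterov, 2005; Patrinos and Bemporad, 2014), but the face they select may be empty. Matrix–vector complexity has been studied for approximate solutions of matrix games (Kornowski and Shamir, 2024) and linear systems (Dereziński et al., 2026), where no constraint has to hold with equality. We know of no earlier bound for our question that avoids both instance-dependent constants and polynomial dependence on the problem size.

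Under the normalization in the abstract, we prove the following.

1. A randomized method finds an ε-optimal active set with O(K log(e + m/K) + √K log^{5/2} m) products and one linear program (LP) in O(K log(e + m/K)) variables (Theorem 1).
2. For K ≥ 2¹⁷, m ≥ 10 and n ≥ 2, every randomized method needs Ω(min{m, n, K log(e + m/K)}) products (Theorem 2). This is tight if also K ≥ log³m.
3. The dual gradient iteration with prescribed step sizes, with or without momentum, has no bound in terms of m, n and K (Proposition 1).

Several tools are borrowed. The first phase of our method is a recursive regularization in the manner of Allen-Zhu (2018), used to approach the exact subgradient promised by Brøndsted and Rockafellar (1965). Random projections of convex programs appear in Vu et al. (2018) and Lacotte and Pilanci (2020), and the geometry behind our sketch size goes back to Carl and Pajor (1988). The lower bound uses the Schur complement recursion for Wishart matrices, which Braverman et al. (2020) applied to query complexity.

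Section 2 defines the problem. Section 3 presents the method, and Section 4 proves the lower bound. Section 5 compares three stopping goals, and Section 6 concludes.

**Notation.** ‖·‖ is the Euclidean norm for vectors and the spectral norm for matrices, and ‖·‖_F is the Frobenius norm. The i-th row of C is C_i, **1** is the all-ones vector, and e₁ is the first unit vector. Logarithms are natural unless a base is shown. Constants in O, Ω and Θ are absolute.

## 2 Problem Statement and Fundamentals

### 2.1 Problem Statement

For $C\in\mathbb R^{m\times n}$ with $m,n\ge2$, consider

$$\min_{y\in Y}\ J(y)=\tfrac12\|y\|^2,\qquad Y=\{y: Cy\le d\}.\tag{1}$$

Its dual function is $g(\lambda)=-\frac12\|C^T\lambda\|^2-d^T\lambda$ for $\lambda\ge0$.

**Assumption 2.1** All rows satisfy $\|C_i\|\le1$, and some $\bar y$ with $\|\bar y\|\le1$ satisfies $C\bar y\le d-r\mathbf 1$. Moreover $0<r\le1/8$ and $0<\varepsilon\le1/32$. We set $K=1/(r^2\varepsilon)$.

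**Remark 1** The QP of (FS) has objective $\frac12\|y\|_R^2$ and also equalities $Ay=b$. Let $y_0$ be the minimizer under the equalities alone, and let the columns of $F$ be an $R$-orthonormal basis of $\ker A$. Substituting $y=y_0+Fx$ gives (1), up to a constant in the objective. If the resulting rows have norm at most 1, and a Slater point has norm at most $D_0$ and margin $r$, rescaling gives $K=D_0^4/(r^2\varepsilon)$. We regard $R$ and $A$ as known, and we do not need $Y$ to be compact.

A *method* receives $m,n,d,r,\varepsilon$ and accesses $C$ through adaptively chosen products $Cv$ and $C^Tu$. It may be randomized, and it may perform any measurable computation on the exact answers. Its cost is its worst-case number of products. A dual gradient iteration costs two products, and reading all of $C$ costs $\min\{m,n\}$.

### 2.2 ε-Optimal Active Sets

**Definition 1** A set $\mathcal A\subseteq\{1,\dots,m\}$ is *ε-optimal* if there are $y\in Y$ and $\lambda\ge0$ such that

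$$C_iy=d_i\ \ (i\in\mathcal A),\qquad \lambda_i=0\ \ (i\notin\mathcal A),\qquad J(y)-g(\lambda)\le\varepsilon .$$

The pair $(y,\lambda)$ is called a *witness*.

We have $J(y)-g(\lambda)=\frac12\|y+C^T\lambda\|^2+\lambda^T(d-Cy)$. Given the first two conditions, the third is therefore equivalent to

$$\|y+C^T\lambda\|\le\sqrt{2\varepsilon}.\tag{2}$$

**Remark 2** The active set of (FS) is

$$\mathcal A^k=\{i: C_iy^k\ge d_i\ \text{ or }\ \lambda_i^k>0\}.\tag{3}$$

POASIM accepts it exactly when it is 0-optimal. For problem (1), the cone program of ASBSM asks for a point on the face of $\mathcal A^k$ whose value is within ε of the dual bound. If it succeeds with the bound $g(\lambda^k)$, which is the best one so far in an ascent method, then $\mathcal A^k$ is ε-optimal.

ASBSM may also combine a face and a dual bound from different iterations. Definition 1 ties the two together, because otherwise the empty set would always qualify and nothing would be identified.

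### 2.3 Exact Penalty and the Accelerated Dual Gradient Method

Let $L=1/r$ and $\Lambda=\{\lambda\ge0:\mathbf 1^T\lambda\le L\}$. For $\lambda\in\Lambda$, define the penalty and the *defect* by

$$h(y)=\max_{\mu\in\Lambda}\mu^T(Cy-d),\qquad D(y,\lambda)=h(y)-\lambda^T(Cy-d)\ge0.$$

**Lemma 1** If $\lambda\in\Lambda$, $D(y,\lambda)=0$ and (2) holds, then $(y,\lambda)$ is a witness for $\operatorname{supp}\lambda$.

*Proof* Suppose $y\notin Y$. Then $D(y,\lambda)=0$ forces $\mathbf 1^T\lambda=L$ and $\lambda^T(Cy-d)>0$. Hence $\lambda^TC(y-\bar y)>Lr=1$. On the other hand, $u=y+C^T\lambda$ has norm at most $1/4$, so

$$\lambda^TC(y-\bar y)=(u-y)^T(y-\bar y)\le\tfrac14\|u-\bar y\|^2<1.$$

This contradiction shows that $y\in Y$. Then $h(y)=0$, so $\lambda^T(d-Cy)=0$, and every constraint in $\operatorname{supp}\lambda$ is tight. ∎

For $x\in\mathbb R^n$ and $\tau>0$, put

$$G_{x,\tau}(y,\lambda)=D(y,\lambda)+\tfrac1{2\tau}\|y-x+\tau C^T\lambda\|^2 .$$

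Expanding the square gives $G_{x,\tau}(y,\lambda)=\Phi(y)-\Psi(\lambda)$, where

$$\Phi(y)=h(y)+\tfrac1{2\tau}\|y-x\|^2,\qquad \Psi(\lambda)=\lambda^T(Cx-d)-\tfrac\tau2\|C^T\lambda\|^2 .$$

The next lemma is standard.

**Lemma 2** Let $\Delta>0$.

(a) A pair in $\mathbb R^n\times\Lambda$ with $G_{x,\tau}\le\Delta$ can be computed with $O(1+L\sqrt{\tau\log m/\Delta})$ products.

(b) Any two such pairs satisfy $\|y-y'\|\le2\sqrt{2\tau\Delta}$ and $\|C^T(\lambda-\lambda')\|\le2\sqrt{2\Delta/\tau}$.

*Proof* (a) Identify $\Lambda/L$ with the simplex on $m+1$ coordinates. There, $\Psi$ has a $\tau L^2$-Lipschitz gradient for the $\ell_1$ norm. We apply Theorem 2 of Nesterov (2005) with the entropy prox-function. From gradients at $\mu_0,\dots,\mu_T$, it gives $\hat\lambda\in\Lambda$ and convex weights $a_i$ proportional to $i+1$ such that

$$\Psi(\hat\lambda)\ge\max_{\lambda\in\Lambda}\sum_i a_i\big[\Psi(\mu_i)+\nabla\Psi(\mu_i)^T(\lambda-\mu_i)\big]-\frac{4\tau L^2\log(m+1)}{(T+1)(T+2)}.$$

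With $x_i=x-\tau C^T\mu_i$, the bracket equals $\lambda^T(Cx_i-d)+\frac1{2\tau}\|x_i-x\|^2$. By convexity, the maximum is at least $\Phi(\hat y)$ for $\hat y=\sum_i a_ix_i$. Each gradient costs two products, which proves (a).

(b) Let $y^\circ$ minimize $\Phi$, and let $\lambda^\circ$ maximize $\Psi$ on $\Lambda$. Their optimality and the inequality $\Phi(y^\circ)\ge\Psi(\lambda^\circ)$ give

$$G_{x,\tau}(y,\lambda)\ge\tfrac1{2\tau}\|y-y^\circ\|^2+\tfrac\tau2\|C^T(\lambda-\lambda^\circ)\|^2.$$

The claim follows from the triangle inequality. ∎

## 3 Sketched Active Set Identification Method (SASIM)

By Lemma 1, it suffices to make the defect exactly zero while keeping $y+C^T\lambda$ small. SASIM first makes the defect very small by gradient steps. It then removes the remainder by a short move in a random subspace.

The method has a parameter $\bar n\in\{m,n\}$. The choice $\bar n=m$ suffices to find the index set, and $\bar n=n$ also yields a witness. Define

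$$W=32\sqrt{K\log(e+m/K)},\qquad p=\lceil(W+4)^2\rceil+1,$$

$$N=\lceil\log_2(p\sqrt{\bar n})\rceil,\qquad \eta=\frac{\sqrt\varepsilon}{8N+12},\qquad \rho=\frac{\sqrt\varepsilon}{20p\sqrt{\bar n}}.$$

**Algorithm 1** SASIM

1. Compute $(y_0,\lambda_0)$ with $G_{0,1}\le\eta^2$ by Lemma 2.
2. For $j=1,\dots,N$, set $\tau=2^{-j}$ and $x=y_{j-1}+\tau C^T\lambda_{j-1}$, and compute $(y_j,\lambda_j)$ with $G_{x,\tau}\le\tau\eta^2$.
3. Draw $\Gamma\in\mathbb R^{p\times n}$ with independent standard Gaussian entries, and compute $M=C\Gamma^T$.
4. Find a saddle point $(w,\lambda)$ of
$$\min_{\|w\|_\infty\le\rho}\ \max_{\lambda\in\Lambda}\ \lambda^T(Cy_N-d)+(\lambda-\lambda_N)^TMw.\tag{4}$$
5. Return $\mathcal A=\operatorname{supp}\lambda$, together with $y=y_N+\Gamma^Tw$ and $\lambda$.

Step 4 amounts to solving the following LP in $p+1$ variables, with $\lambda$ the multiplier of its first $m$ constraints:

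$$\min_{w,\zeta}\ L\zeta-\lambda_N^TMw\quad\text{s.t.}\quad Cy_N-d+Mw\le\zeta\mathbf 1,\quad \zeta\ge0,\quad\|w\|_\infty\le\rho .$$

### 3.1 Reducing the Defect

**Lemma 3** Steps 1 and 2 use $O(N^2\sqrt{K\log m})$ products, and

$$\|y_N+C^T\lambda_N\|\le\sqrt\varepsilon/2,\qquad D(y_N,\lambda_N)\le2^{-N}\varepsilon/144 .$$

*Proof* In each of the $N+1$ calls to Lemma 2 we have $L\sqrt{\tau/\Delta}=L/\eta=(8N+12)\sqrt K$. This gives the cost.

Since $D\le G_{x,\tau}$, we have $D(y_j,\lambda_j)\le2^{-j}\eta^2$ for all $j$. This gives the second inequality.

At stage $j\ge1$, the choice of $x$ implies

$$G_{x,\tau}(y_{j-1},\lambda_{j-1})=D(y_{j-1},\lambda_{j-1})\le2\tau\eta^2.$$

Lemma 2(b) with $\Delta=2\tau\eta^2$ yields

$$\|y_j-y_{j-1}\|\le4\cdot2^{-j}\eta,\qquad\|C^T(\lambda_j-\lambda_{j-1})\|\le4\eta .$$

Also $\|y_0+C^T\lambda_0\|\le\sqrt2\,\eta$. Summing gives $\|y_N+C^T\lambda_N\|\le(4N+6)\eta=\sqrt\varepsilon/2$. ∎

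### 3.2 Properties of the Sketch

For a compact set $Z\subset\mathbb R^n$, let $\operatorname{wd}(Z)=\mathbb E\max_{z\in Z}\xi^Tz$, where $\xi$ is a standard Gaussian vector. We use two published estimates.

- (Bellec, 2019, Proposition 1.) If $T$ is the convex hull of $m'\ge2$ points of the unit ball and $0<s\le1$, then
$$\operatorname{wd}(\{z\in T:\|z\|\le s\})\le4\sqrt{\max\{1,\log(4em's^2)\}}.$$
- (Gordon, 1988, combined with Gaussian concentration.) If $Z$ is a nonempty closed subset of the unit sphere and $t>0$, then with probability at least $1-e^{-t^2/2}$,
$$\min_{z\in Z}\|\Gamma z\|\ge\sqrt{p-1}-\operatorname{wd}(Z)-t.$$

Let $P=I$ if $\bar n=n$. Otherwise let $P$ be the orthogonal projector onto the row space of $C$. In both cases $CP=C$ and $\operatorname{rank}P\le\bar n$. The method never computes $P$.

**Lemma 4** With probability at least $0.9$, both of the following hold.

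(i) $\|\Gamma v\|\ge\|v\|$ for every $v=C^Tu$ with $\|u\|_1\le2L$ and $\|v\|\ge\sqrt\varepsilon/4$.

(ii) $\|\Gamma P\|_F^2\le20p\bar n$.

*Proof* Let $T$ be the convex hull of the $2m$ vectors $\pm C_i^T$. Put $s=\sqrt\varepsilon/(8L)=1/(8\sqrt K)$ and $Z=\{z:\|z\|=1,\ sz\in T\}$.

For $v$ as in (i), the vector $v/(2L)$ lies in $T$ and has norm at least $s$. Since $T$ is convex and contains 0, we get $v/\|v\|\in Z$. If $Z$ is empty, (i) is vacuous. Otherwise Bellec's estimate gives

$$\operatorname{wd}(Z)\le\frac4s\sqrt{\max\{1,\log(8ems^2)\}}\le W.$$

Gordon's estimate with $t=3$ shows that (i) fails with probability at most $e^{-9/2}<0.02$.

Finally, $\mathbb E\|\Gamma P\|_F^2\le p\bar n$, so (ii) fails with probability at most $0.05$ by Markov's inequality. ∎

### 3.3 Optimization Properties of SASIM

**Theorem 1** Under Assumption 2.1, an ε-optimal active set can be found, with probability at least $0.9$, using

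$$O\Big(\min\big\{m,\ n,\ K\log(e+m/K)+\sqrt K\log^{5/2}m\big\}\Big)$$

products. If $\log^{5/2}m$ is replaced by $\log^{1/2}m\,\log^2n$, a witness is found as well. The Slater point need not be known.

*Proof* Run SASIM and assume the event of Lemma 4. Let $(w,\lambda)$ be the saddle point of (4), and put $v=C^T(\lambda-\lambda_N)$.

For this $w$, the objective of (4) as a function of the multiplier $\mu$ is $\mu^T(Cy-d)$ plus a constant. Since $\lambda$ maximizes it, $D(y,\lambda)=0$. As $CP=C$, also $D(Py,\lambda)=0$.

The multiplier $\lambda$ also maximizes the dual function of (4), namely

$$\mu\mapsto\mu^T(Cy_N-d)-\rho\|\Gamma C^T(\mu-\lambda_N)\|_1 .$$

Comparing its values at $\lambda$ and $\lambda_N$ gives

$$\rho\|\Gamma v\|_1\le(\lambda-\lambda_N)^T(Cy_N-d)\le D(y_N,\lambda_N).$$

By Lemma 3 and $2^N\ge p\sqrt{\bar n}$, we obtain $\|\Gamma v\|\le\frac{20}{144}\sqrt\varepsilon<\sqrt\varepsilon/4$. Since $\|\lambda-\lambda_N\|_1\le2L$, Lemma 4(i) forces $\|v\|<\sqrt\varepsilon/4$.

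By Lemma 4(ii),

$$\|P\Gamma^Tw\|\le\sqrt{20p\bar n}\,\sqrt p\,\rho<\sqrt\varepsilon/4.$$

Using $PC^T=C^T$ and Lemma 3, we conclude that

$$\|Py+C^T\lambda\|\le\|y_N+C^T\lambda_N\|+\|P\Gamma^Tw\|+\|v\|\le\sqrt\varepsilon .$$

By Lemma 1, $(Py,\lambda)$ is a witness for $\mathcal A$. When $\bar n=n$, it is the returned pair.

SASIM costs $p+O(N^2\sqrt{K\log m})$ products. If $p\le\min\{m,n\}$, then $N=O(\log\bar n)$. The choices $\bar n=m$ and $\bar n=n$ then give the two stated expressions. Whenever the cost of SASIM would exceed $\min\{m,n\}$, we instead read all of $C$ and return an exact primal–dual solution with the support of its multiplier. ∎

**Remark 3** Neither the sketch $M$ nor the event of Lemma 4 depends on $d$. One successful sketch therefore serves every right-hand side that satisfies Assumption 2.1 with the same $r$. This is relevant in predictive control, where $C$ is fixed and $d$ changes.

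## 4 A Lower Bound for All Methods

We construct QPs in which every ε-optimal active set reveals the sign of a Schur complement. We then show that this sign cannot be found with few products.

### 4.1 Transforming a Schur Complement into an Active Set

Let $\sigma=\sqrt{2\varepsilon}\le1/4$. Fix positive integers $s,q$ with

$$s\le2^{-17}K,\qquad 2s5^q\le m,\qquad \nu:=sq\le n-1.\tag{5}$$

We use a standard polyhedral approximation of the ball. Split $\mathbb R^\nu$ into $s$ coordinate blocks of dimension $q$. In each block, take a $\frac12$-net of the unit sphere with at most $5^q$ points, and let $\mathcal W$ be the union of these nets. Every $z$ has a block of norm at least $\|z\|/\sqrt s$. Hence

$$\max_{w\in\mathcal W}w^Tz\ge\gamma\|z\|,\qquad\gamma:=\frac1{2\sqrt s}\ge128\,r\sigma.\tag{6}$$

Put $B^\circ=\operatorname{diag}(0,I_\nu)$ and $\beta=r\sigma$. Consider a symmetric matrix

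$$B=\begin{pmatrix}\theta&b^T\\ b&H\end{pmatrix},\qquad\|B-B^\circ\|\le\beta .$$

Then $|\theta|$, $\|b\|$ and $\|H-I\|$ are at most $\beta\le1/32$. In particular, the Schur complement $S(B)=\theta-b^TH^{-1}b$ is defined.

Let QP($B$) be problem (1) in the variables $(x,t)\in\mathbb R^\nu\times\mathbb R$, with constraints

$$\tfrac12\big[w^T(Hx+b)+\chi(\theta+b^Tx)\big]\le4r(t-\tfrac12),\qquad w\in\mathcal W,\ \ \chi\in\{-1,1\}.\tag{7}$$

We reach size $m\times n$ by adding unconstrained variables and rows $0\le1$. These rows are never tight.

The row of (7) is $(\frac12(Hw+\chi b)^T,-4r)$, whose squared norm is at most $\frac14(1+2\beta)^2+\frac14<1$. At $(x,t)=(0,1)$, its slack is at least $2r-\beta\ge r$. Thus Assumption 2.1 holds, with a Slater point that does not depend on $B$.

**Lemma 5** If $S(B)\ne0$, every ε-optimal active set of QP($B$) is nonempty and contains only rows with $\chi=\operatorname{sign}S(B)$.

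*Proof* Take a witness for such a set $\mathcal A$, and write

$$z=Hx+b,\qquad z_0=\theta+b^Tx,\qquad\mu=\mathbf 1^T\lambda.$$

The largest left side in (7) is nonnegative, so $t\ge1/2$. The $t$-coordinate of (2) gives $|t-4r\mu|\le1/4$. Hence $\mu\ge1/(16r)$, and $\mathcal A\ne\emptyset$.

All rows of (7) have the same right side, so each tight row maximizes the left side. By (6), every $(w,\chi)\in\mathcal A$ therefore satisfies

$$w^Tz\ge\gamma\|z\|,\qquad\chi z_0=|z_0|.\tag{8}$$

Suppose $z\ne0$, and let $u=z/\|z\|$. Since $H$ is positive definite,

$$u^Tx=u^TH^{-1}z-u^TH^{-1}b\ge-2\beta.$$

For $(w,\chi)\in\mathcal A$, (8) gives $u^T(Hw+\chi b)\ge\gamma-2\beta\ge\gamma/2$. Take the inner product of $u$ with the $x$-part of $y+C^T\lambda$. By (2) and (6),

$$\sigma\ge-2\beta+\frac{\mu\gamma}4\ge-2\beta+\frac\gamma{64r}\ge-\frac\sigma4+2\sigma,$$

which is impossible. Thus $z=0$, so $x=-H^{-1}b$ and $z_0=S(B)$. The claim follows from (8). ∎

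### 4.2 Hiding the Sign of the Schur Complement

Let $\mathcal D_\ell$ be the law of the singular matrix $XX^T$, where $X\in\mathbb R^{\ell\times(\ell-1)}$ has independent standard Gaussian entries. For $\ell=1$, this matrix is 0.

A *test of order* $\ell$ is a function $\varphi=\psi\cdot o$ on symmetric $\ell\times\ell$ matrices, with both factors in $[0,1]$. Here $\psi$ is 1-Lipschitz, and $o$ is the output of a deterministic measurable algorithm that makes at most $\ell-1$ products with the matrix. Define

$$\omega_\ell(\delta)=\sup\big|\mathbb E\varphi(B+E)-\mathbb E\varphi(B)\big|,\qquad B\sim\mathcal D_\ell .$$

The supremum is over all tests of order $\ell$ and all fixed symmetric $E$ with $\|E\|\le\delta$. The function $\omega_\ell$ is nondecreasing and at most 1. The factor $\psi$ will let us restrict attention to matrices near $B^\circ$.

**Lemma 6** For every $\ell\ge1$, $\omega_\ell(\delta)\to0$ as $\delta\to0$.

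*Proof* For $\ell=1$, the output $o$ is constant, so $\omega_1(\delta)\le\delta$. Let $\ell\ge2$, and assume the claim for $\ell-1$. We may assume that the algorithm begins by querying a unit vector. By orthogonal invariance of $\mathcal D_\ell$, we may take this vector to be $e_1$.

Let $\xi^T$ be the first row of $X$, and let $X'$ consist of the other rows. The first answer is $z=Be_1=(\|\xi\|^2,X'\xi)$. Given $\xi$, the vector $X'\xi$ has law $N(0,\|\xi\|^2I)$ and is independent of $X'(I-\xi\xi^T/\|\xi\|^2)$. Consequently $z$ has a density $\pi$ on $\mathbb R^\ell$, $z_1>0$ almost surely, and

$$B=V(z)+\operatorname{diag}(0,B'),\qquad V(z)=zz^T/z_1,$$

where $B'\sim\mathcal D_{\ell-1}$ is independent of $z$.

For $z_1>0$, define $\varphi_z(U)=\varphi(V(z)+\operatorname{diag}(0,U))$. This is a test of order $\ell-1$, because the first answer is the fixed vector $z$ and each later answer needs one product with $U$. Let $F(z)=\mathbb E\varphi_z(B')$ for $z_1>0$, and $F(z)=0$ otherwise. Then $\mathbb E\varphi(B)=\mathbb EF(z)$.

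Fix $E$ with $\|E\|\le\delta$, and put $f=Ee_1$. If $z_1>\delta$, the symmetric matrix $V(z)+E-V(z+f)$ has zero first column. It thus equals $\operatorname{diag}(0,E')$ for a matrix $E'$ that does not depend on $B'$. Hence

$$\varphi(B+E)=\varphi_{z+f}(B'+E'),\qquad\|E'\|\le\delta_z:=\delta+\sup_{\|f'\|\le\delta}\|V(z+f')-V(z)\| .$$

We compare $\mathbb E\varphi(B+E)$ with $\mathbb EF(z+f)$ by conditioning on $z$, and then compare $\mathbb EF(z+f)$ with $\mathbb EF(z)$. This gives

$$\omega_\ell(\delta)\le\mathbb P(z_1\le\delta)+\mathbb E\big[\omega_{\ell-1}(\delta_z);\,z_1>\delta\big]+\sup_{\|f\|\le\delta}\int|\pi(z-f)-\pi(z)|\,dz .$$

The first term tends to zero. For each $z$ with $z_1>0$ we have $\delta_z\to0$, so the second term tends to zero by induction and dominated convergence. The third tends to zero by continuity of translation in $L^1$. ∎

### 4.3 Complexity of Identification

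**Theorem 2** There is an absolute constant $c>0$ with the following property. Let $r\le1/8$, $\varepsilon\le1/32$, $K\ge2^{17}$, $m\ge10$ and $n\ge2$. Suppose a method returns an ε-optimal active set with probability at least $2/3$ on every $m\times n$ instance satisfying Assumption 2.1. Then its cost is at least

$$c\,\min\{m,\ n,\ K\log(e+m/K)\}.$$

This holds even if the method is given $\bar y$ and returns no witness.

*Proof* Fix $s,q$ satisfying (5), and suppose the cost is at most $\nu-1$.

The right-hand side of QP($B$) is determined by $Be_1$. Once this column is known, each product with $C$ or $C^T$ needs one product with $B$. We can therefore simulate the method with at most $\nu$ products with $B$. Imposing this limit, the simulation is defined for every symmetric $B$ of order $\nu+1$.

Let $o(B)=1$ if the returned set is nonempty and contains only rows with $\chi=1$, and let $o(B)=0$ otherwise. Put

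$$\psi(B)=\max\{0,\beta-\|B-B^\circ\|\}.$$

For each value of the random seed, $\varphi=\psi\cdot o$ is a test of order $\nu+1$.

Draw $B\sim\mathcal D_{\nu+1}$. Since $B^\circ$ lies in the support of this law, $a:=\mathbb E\psi(B)>0$. Let $B_\pm=B\pm\delta e_1e_1^T$. Whenever $\psi(B_\pm)>0$, the problem QP($B_\pm$) satisfies Assumption 2.1 and the block $H$ is invertible. As $\det B=0$, we then have $S(B_\pm)=\pm\delta$.

By Lemma 5 and the success guarantee, with expectations also over the seed,

$$\mathbb E\varphi(B_+)\ge\tfrac23\mathbb E\psi(B_+)\ge\tfrac23(a-\delta),\qquad\mathbb E\varphi(B_-)\le\tfrac13\mathbb E\psi(B_-)\le\tfrac13(a+\delta).$$

Thus $a/3-\delta\le2\omega_{\nu+1}(\delta)$ for all $\delta>0$, contradicting Lemma 6. The cost is therefore at least $\nu=sq$.

It remains to choose

$$s=\big\lfloor\min\{2^{-17}K,\ m/10,\ n-1\}\big\rfloor,\qquad q=\Big\lfloor\min\Big\{\log_5\frac m{2s},\ \frac{n-1}s\Big\}\Big\rfloor .$$

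Both are at least 1, and (5) holds. If the minimum defining $s$ is $m/10$ or $n-1$, then $\nu\ge s\ge\min\{m,n\}/20$. Otherwise $s\ge2^{-18}K$, and

$$\frac m{2s}\ge\max\{5,m/K\}\ge\sqrt{e+m/K}.$$

In this case the bound follows from $\nu\ge\frac12\min\{s\log_5(m/(2s)),\ n-1\}$. ∎

**Corollary 1** Let $r\le1/8$, $m\ge10$ and $n\ge2$, and require success probability $2/3$.

(a) If $\varepsilon\le1/32$ and $K\ge\max\{2^{17},\log^3m\}$, finding an ε-optimal active set has complexity $\Theta(\min\{m,n,K\log(e+m/K)\})$.

(b) Finding a 0-optimal active set has complexity $\Theta(\min\{m,n\})$.

*Proof* (a) By Theorems 1 and 2, it suffices to show that $\log^{5/2}m=O(\sqrt K\log(e+m/K))$. If $K\le\sqrt m$, this follows from $\log(e+m/K)\ge\frac12\log m$ and $\sqrt K\ge\log^{3/2}m$. If $K>\sqrt m$, it follows from $\sqrt K>m^{1/4}$.

(b) A 0-optimal set is ε-optimal for every ε. Apply Theorem 2 with ε so small that $K\ge\max\{2^{17},m\}$ and $\varepsilon\le1/32$. Reading $C$ gives the upper bound. ∎

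## 5 Comparison of Stopping Goals

### 5.1 An Example for the Dual Gradient Method

For problem (1), the iteration of (FS) is

$$\lambda^{k+1}=\max\{0,\lambda^k+\alpha^k(Cy^k-d)\},\qquad y^k=-C^T\lambda^k.$$

We also allow Nesterov extrapolation before each step.

**Proposition 1** Start at $\lambda^0=0$, with step sizes and extrapolation coefficients fixed in advance. For every $\bar k$, there is an instance with $m=2$, $n=3$ and $r=1/8$ on which none of the sets $\mathcal A^0,\dots,\mathcal A^{\bar k}$ in (3) is ε-optimal, for any ε.

*Proof* Take the constraints $-y_1\le-\frac12$ and $-y_1\le-\frac12+\delta$, with Slater point $e_1$. For $\delta=0$, symmetry gives $\lambda_1^k=\lambda_2^k$. At each iteration, either both multipliers are positive, or $y^k=0$ strictly violates both constraints.

These are strict inequalities, and each iterate depends continuously on $\delta$. For small $\delta>0$, we therefore have $\mathcal A^k=\{1,2\}$ for all $k\le\bar k$. No point makes both constraints tight. ∎

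### 5.2 Comparison among Three Goals

If the feasible point need not lie on the face of the multipliers, a known Slater point gives the accelerated rate by a standard argument. Lemma 2 provides $(y,\lambda)$ with $J(y)+h(y)-g(\lambda)\le\varepsilon$, using $O(\sqrt{K\log m})$ products. Let $v=rh(y)$ be the largest violation, and put $\vartheta=v/(v+r)$. Then $y'=(1-\vartheta)y+\vartheta\bar y$ is feasible, and

$$J(y')\le J(y)+\vartheta/2\le J(y)+h(y)\le g(\lambda)+\varepsilon .$$

In the range of Corollary 1(a), the three goals compare as follows.

| Goal | Products |
|---|---|
| Feasible point with certified gap ε, given $\bar y$ | $O(\sqrt{K\log m})$ |
| ε-optimal active set (see Remark 2 for ASBSM) | $\Theta(\min\{m,n,K\log(e+m/K)\})$ |
| Optimal active set (POASIM) | $\Theta(\min\{m,n\})$ |

**Remark 4** The gap between the first two rows comes from exact complementarity. The proof of Lemma 3 works for any $N$, so the defect can be reduced to $2^{-N}\varepsilon$ with $O(N^2\sqrt{K\log m})$ products. Theorem 2 concerns defect zero. Its instances are degenerate and have arbitrarily small slacks, and it makes no claim about tests with a fixed numerical tolerance.

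## 6 Conclusion

Under a Slater margin, we have determined up to a constant factor how many matrix–vector products a randomized method needs to identify an ε-optimal active set, provided $K\ge\max\{2^{17},\log^3m\}$. The result confirms the premise of ASBSM: for fixed $r$ and ε, the cost is at most polylogarithmic in $m$ and independent of $n$, whereas exact identification costs $\Theta(\min\{m,n\})$. It also shows that when $m,n\ge K\ge2^{17}$, no acceleration can bring the cost below order $1/(r^2\varepsilon)$.

Two questions remain open here. For $2^{17}\le K<\log^3m$, our bounds differ by a factor $O(\log^{3/2}m)$. We also do not know whether a deterministic method can match Theorem 1.
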